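# Exact Limits of Convex Linear Controller Design

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how much can be guaranteed when static state feedback is designed under arbitrary convex constraints on the gains, with the state measured in units of a nondegenerate noise. Suppose that some admissible gain meets a bound on the noise-to-state $\mathcal H_\infty$ norm or on the state covariance. We show that minimizing the numerical radius of the closed loop then gives the best possible horizon-independent guarantees on decay rate and stability margin. No convex objective chosen independently of the constraints guarantees more. Unless P = NP, neither does any polynomial-time algorithm, even when the constraint set is a linear subspace. We compute these guarantees exactly. For time-invariant plants and polyhedral constraints, finding a stabilizing gain passes from polynomial time to NP-hard when the promised $\mathcal H_\infty$ bound crosses $1+\sqrt2$, or the promised covariance bound crosses $4$. If the promised closed loop is a contraction with margin above $s$, the best margin that can be guaranteed is $2s^2+O(s^3)$. A modified form of the perturbed LEQG program of Dvijotham, Theodorou, Todorov and Fazel reaches the optimal margins.

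## I. INTRODUCTION

Constraints on a feedback matrix can turn an easy synthesis problem into an intractable one. Structures such as quadratic invariance lead to convex programs [RL06], but stabilization with interval bounds on the gains is NP-hard [BT97]. So are static output feedback stabilization [Löf26], [ACNT26] and, by a result of Chaudhry described in [ACNT26], finding a stable matrix in an affine subspace. There are also topological obstructions to exact convex reformulation [Lee26].

In [DTTF13], the authors respond by changing the objective. They perturb the Linear Exponential Quadratic Gaussian (LEQG) problem so that the inverse covariance of the trajectory is affine in the gains. The resulting cost is convex in the gains themselves, and so accepts any convex constraint. They give no stability guarantee and leave the effect of the perturbation open. In [DTF15], other convex objectives are proposed, with suboptimality bounds that depend on the singular values of the computed solution.

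We study the limits of this whole approach. If the constraint set contains a good controller, how good a controller can a convex objective be relied on to return? The answer is governed by one number $W$, the largest numerical radius among the closed loops that count as good. Minimizing the numerical radius guarantees decay rate $W$, and our main result is that this cannot be improved. The lower bound is unconditional for convex objectives that do not depend on the constraint set. It holds for all polynomial-time algorithms unless P = NP. We then evaluate $W$ for three notions of a good controller. To our knowledge, earlier hardness results do not locate the level of performance at which constrained stabilization becomes hard.

The objective itself is not new. Numerical radius minimization is studied in [LO20], and the symmetric part of the dynamics is used as a convex surrogate in [DJ15]. Our lower bounds use the standard averaging of a matrix over sign changes [Bha00], the encoding of Boolean variables by stability as in [BT97], and a hypergraph coloring theorem from [AGH17]. The value of $W$ for contractions requires a sharp matrix inequality, which appears to be new.

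Section II sets up the problem, and Section III proves the optimality theorem. Section IV derives the thresholds and an optimal perturbation of LEQG. Sections V and VI cover computation and an example, and Section VII lists open questions. The appendix computes $W$.

## II. PROBLEM FORMULATION

### A. Notation

Matrices are real, and vectors may be complex. We write $\|F\|$ for the spectral norm, $\rho(F)$ for the spectral radius, $\|p\|_U^2=p^*Up$ and $a_+=\max(a,0)$. The *numerical radius* and the *margin* of a square matrix are

$$w(F)=\max_{\|e\|=1}|e^*Fe|,\qquad \mu(F)=\min_{z\in\mathbf C,\ |z|\le1}\sigma_{\min}(I-zF).$$

The numerical radius is a norm, and

$$\rho(F)\le w(F),\qquad \|F^k\|\le 2w(F)^k,\qquad \mu(F)\ge 1-w(F).\tag{1}$$

The second inequality combines $\|F\|\le2w(F)$ with Berger's inequality $w(F^k)\le w(F)^k$ [Pea66]. The third follows from $\|(I-zF)e\|\ge|1-ze^*Fe|$ for unit $e$.

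### B. Problem

As in [DTTF13], the system is

$$x_0=\omega_{-1},\qquad x_{t+1}=A_tx_t+B_tu_t+\omega_t,\qquad u_t=K_tx_t\qquad(0\le t<T),$$

with independent $\omega_t\sim\mathcal N(0,\Sigma_t)$ and $\Sigma_t\succ0$. We measure the state in noise units, replacing $x_t$ by $\Sigma_{t-1}^{-1/2}x_t$. This acts linearly on the gains $\mathbf K=\{K_t\}$, so it preserves convex constraints. From now on $\Sigma_t=I$.

The stacked trajectory satisfies $\mathbf x=F(\mathbf K)\mathbf x+\boldsymbol\omega$, where $F(\mathbf K)$ has the blocks $A_t+B_tK_t$ on its first subdiagonal. If all these blocks equal $M$, then $F=Z\otimes M$, with $Z$ the lower shift of size $T+1$. We also allow $T=\infty$, by which we mean constant data, a constant gain and $F(\mathbf K)=A+BK$. In both cases $F$ is affine in $\mathbf K$.

A *specification* is a set $\mathcal C$ of square matrices of all sizes such that:

- $\mathcal C$ is open in each dimension and contains the scalar $0$;
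- $\mathcal C$ is closed under direct sums and orthogonal similarity;
- $M\in\mathcal C$ implies $Z\otimes M\in\mathcal C$ for every finite horizon.

A convex set $\mathcal K$ of admissible gains *meets* $\mathcal C$ if $F(\mathbf K)\in\mathcal C$ for some $\mathbf K\in\mathcal K$. The designer is promised that this holds, but is not told which gain achieves it. We compare all design methods with the convex program

$$\underset{\mathbf K\in\mathcal K}{\text{Minimize}}\quad w(F(\mathbf K)),\tag{2}$$

and we define $W(\mathcal C)=\sup_{F\in\mathcal C}w(F)$.

### C. Interpretation of the Model

For $T=\infty$, the margin is positive exactly when the closed loop is stable. In that case $1/\mu(F)$ is the $\mathcal H_\infty$ norm from noise to state.

For finite $T$, the matrix $F$ is nilpotent and unitarily similar to $zF$ whenever $|z|=1$. The maximum principle then gives $\mu(F)=\sigma_{\min}(I-F)$. The trajectory has inverse covariance $(I-F)^\top(I-F)$, so the LEQG cost satisfies

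$$J_\theta(\mathbf K):=\log\mathbb E\exp\left(\tfrac\theta2\|\mathbf x\|^2\right)<\infty\iff\theta<\mu(F(\mathbf K))^2.\tag{3}$$

Thus $\mu^2$ is the level of risk aversion that the controller tolerates.

For stable $F$, let $X(F)=\sum_{k\ge0}F^k(F^k)^\top$. This is the stationary state covariance when $T=\infty$. For finite $T$ it is block diagonal with blocks $\operatorname{Cov}(x_t)$. For $0<s<1$ and $v>2$, we consider

$$\begin{aligned}
\mathcal C_1(s)&=\{F:\mu(F)>s\},\\
\mathcal C_2(s)&=\{F:\mu(F)>s,\ \|F\|<1\},\\
\mathcal C_3(v)&=\{F:\rho(F)<1,\ X(F)\prec vI\}.
\end{aligned}$$

These are specifications. For the last axiom, note that $(I-Z\otimes M)^{-1}$ is a finite section of the Toeplitz operator with symbol $(I-zM)^{-1}$, that $\|Z\otimes M\|\le\|M\|$, and that the blocks of $X(Z\otimes M)$ are partial sums of $X(M)$.

## III. MAIN TECHNICAL RESULTS

**Theorem 1:** Let $\mathcal C$ be a specification, $W=W(\mathcal C)$, $0<r<W$ and $1\le T\le\infty$.

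(a) For every plant and every convex $\mathcal K$ that meets $\mathcal C$, the value of (2) is at most $W$. Every minimizer satisfies
$$\rho(F)\le W,\qquad \|F^k\|\le2W^k\ \ (k\ge1),\qquad\mu(F)\ge1-W.$$

(b) There is a time-invariant plant with $B=I$, independent of $T$, with the following property. For every convex function $c$ of the gains, with values in $\mathbf R\cup\{+\infty\}$, there is a segment of constant gains that meets $\mathcal C$ and on which $c$ has a minimizer $K$ with $\rho(A+K)>r$. For $\mathcal C_1$, $\mathcal C_2$ and $\mathcal C_3$, two states suffice.

(c) Consider inputs consisting of a rational matrix $A$, with $B=I$, and a rational basis of a linear subspace $\mathcal K$ of constant gains that meets $\mathcal C$. Unless P = NP, no polynomial-time algorithm always returns a gain $K\in\mathcal K$ with $\rho(A+K)\le r$.

*Proof:* Part (a) follows from the definition of $W$ and (1). For the other parts we construct a line of matrices that lies in $\mathcal C$ at two points and has spectral radius above $r$ midway between them.

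Choose $F\in\mathcal C$ and a unit vector $e=p+iq$, with $p,q$ real, such that $\zeta=e^*Fe$ has $|\zeta|>r$. The real vectors $(p,q,0)$ and $(-q,p,0)$ are orthonormal. Extend them to an orthonormal basis, and let $M\in\mathcal C$ represent $F\oplus F\oplus0$ in that basis. Its leading block is

$$M_{11}=\begin{bmatrix}\operatorname{Re}\zeta&-\operatorname{Im}\zeta\\ \operatorname{Im}\zeta&\operatorname{Re}\zeta\end{bmatrix},\qquad\rho(M_{11})=|\zeta|>r.$$

For our three specifications, Theorem 2 in the appendix provides a $2\times2$ matrix $F$ and a real $e$. There we instead write $F$ in an orthonormal basis starting with $e$, so that $M_{11}=\zeta$.

Since $\mathcal C$ is open and $\rho$ is continuous, we may perturb $M$ to have rational entries. Define

$$M(k)=\begin{bmatrix}M_{11}&kM_{12}\\kM_{21}&M_{22}\end{bmatrix}=M(0)+kE.$$

Conjugation by $\operatorname{diag}(I,-I)$ takes $M(1)$ to $M(-1)$, and $M(0)$ is block diagonal. Hence, for some $\delta>0$,

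$$M(\pm1)\in\mathcal C,\qquad\rho(M(k))>r\quad\text{for }|k|\le\delta.\tag{4}$$

For (b), take $A=M(0)$ and the gains $K=kE$. By (4), both segments $k\in[0,1]$ and $k\in[-1,0]$ meet $\mathcal C$ at every horizon. A convex function cannot take values strictly below its value at $k=0$ on both sides of $0$. So $K=0$ minimizes $c$ on one of the two segments, and $\rho(A)>r$.

For (c), we use the following theorem of Austrin, Guruswami and Håstad [AGH17]:

> For each fixed $g\ge1$, given a $(2g+1)$-uniform hypergraph that has a two-coloring with at most $g+1$ vertices of either color in every edge, it is NP-hard to find a two-coloring with no monochromatic edge.

Fix a rational $\eta>0$ such that the scalars $\pm\eta$ lie in $\mathcal C$. Then fix $g$ with $(2g+1)\delta\eta>r$. These constants depend only on $\mathcal C$ and $r$. Given a hypergraph as above, introduce a real parameter $k_i$ for each vertex $i$. With $S$ ranging over the edges, put

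$$A=\bigoplus_iM(0)\ \oplus\ \bigoplus_S0,\qquad K=\bigoplus_ik_iE\ \oplus\ \bigoplus_S\Big(\eta\sum_{i\in S}k_i\Big).$$

These gains form a linear subspace, and the instance can be written down in polynomial time. The promised coloring gives $k_i=\pm1$ with every edge sum equal to $\pm1$. Then $A+K$ is a direct sum of blocks $M(\pm1)$ and $\pm\eta$, so the subspace meets $\mathcal C$.

Suppose an algorithm returns an admissible gain with $\rho(A+K)\le r$. By (4), $|k_i|>\delta$ for every $i$. If the $k_i$ had the same sign throughout an edge, the scalar block of that edge would have modulus greater than $(2g+1)\delta\eta>r$. The signs of the $k_i$ therefore give a coloring with no monochromatic edge. ■

### A. Discussion

The lower bounds on spectral radius also limit the other guarantees in (a), including at finite horizons. Suppose the constant closed loop $M$ has $\rho(M)>r$. Then

$$\|F^k\|>r^k\ \ (1\le k\le T),\qquad\mu(F)\le(1-r)_++(T+1)^{-1/2},\tag{5}$$

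where the last term is zero for $T=\infty$. The first inequality holds because $\|F^k\|=\|M^k\|$. For the second, let $Mp=\nu p$ with $|\nu|>r$, and set $r'=\min(r,1)$ and $z=r'/\nu$. Then $(I-zM)p=(1-r')p$, and

$$(I-zZ\otimes M)(p,\dots,p)=(1-r')(p,\dots,p)+r'(p,0,\dots,0).$$

Letting $r\uparrow W$ shows that $W$ is the best decay rate, and $(1-W)_+$ the best margin, that can be guaranteed uniformly in the horizon.

In (b), the objective may depend in any way on the plant, the horizon and the specification, and it need not be computable. As in [DTTF13] and [DTF15], it may not depend on $\mathcal K$. Some such restriction is needed, since the distance to the best admissible gain is itself convex. Part (c) replaces this restriction by efficiency. It therefore also covers changes of variables, Lyapunov relaxations and nonconvex methods that run in polynomial time.

## IV. APPLICATIONS

We now insert the values of $W$ from Theorem 2.

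### A. Thresholds for Stabilization

For $\gamma>1$ and $v>2$, we have

$$W(\mathcal C_1(1/\gamma))=\tfrac12(\gamma-1/\gamma),\qquad W(\mathcal C_3(v))=\tfrac12\sqrt v.$$

These equal $1$ at $\gamma=1+\sqrt2$ and $v=4$.

**Corollary 1:** Consider rational time-invariant plants, with $T=\infty$ and rational polyhedral constraints on the gain. Fix $\gamma>1$, and suppose some admissible gain is stabilizing with noise-to-state $\mathcal H_\infty$ norm below $\gamma$.

- If $\gamma<1+\sqrt2$, an admissible stabilizing gain can be found in polynomial time.
- If $\gamma>1+\sqrt2$, finding one is NP-hard, even for subspace constraints.

If the promise is instead that the stationary covariance is below $vI$, the same statements hold for fixed $v<4$ and $v>4$ respectively.

*Proof:* When $W<1$, solve (2) to accuracy $(1-W)/2$ as in Section V, and use (1). When $W>1$, apply Theorem 1(c) with $r=1$. ■

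By (3), the first threshold corresponds to the LEQG risk level $\theta=3-2\sqrt2$. Suppose an admissible controller has finite cost at a fixed level above this. Then the minimizers of (2) have transition matrices that decay exponentially, uniformly in horizon and dimension, even for time-varying plants. At any level below it, Theorem 1(b) shows that no convex objective independent of the constraints can promise stability.

### B. Contractive Closed Loops

Small margins can still be exploited when the promised closed loop is a contraction. For $s<(\sqrt5-1)/2$, the optimal guaranteed margin under $\mathcal C_2(s)$ is exactly

$$\varphi(s)=\max_{0<\kappa<s}\psi(\kappa),\qquad
\psi(\kappa)=2\kappa^2-\frac{\kappa}{2(s-\kappa)}\Big(\sqrt{1-(s-\kappa)^2}-\sqrt{1-\kappa^2}\Big)^2.\tag{6}$$

It satisfies $2s^2-3s^3\le\varphi(s)<2s^2$. A promised $\mathcal H_\infty$ norm $\gamma$ thus becomes $\gamma^2/2+O(\gamma)$, and a promised risk tolerance $\theta$ becomes $4\theta^2+O(\theta^{5/2})$. In the sense of Theorem 1, neither the exponent nor the constant can be improved.

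### C. An Optimal Perturbation of LEQG

Let $T$ be finite, $D_0=I-F(0)$ and $\Delta=F(\mathbf K)-F(0)$. The method of [DTTF13] multiplies the trajectory density by $\exp(\frac12\|\Delta\mathbf x\|^2)$ and renormalizes. This gives the inverse covariance

$$\mathcal L(\mathbf K)=D_0^\top D_0-D_0^\top\Delta-\Delta^\top D_0.$$

The perturbed cost at level $\theta$ is finite only if $\mathcal L(\mathbf K)\succ\theta I$.

Let $\mathbf x$ be a free response of the uncontrolled plant. Then $D_0\mathbf x=(x_0,0,\dots,0)$, while the first block of $\Delta\mathbf x$ vanishes. Hence $\mathbf x^*\mathcal L(\mathbf K)\mathbf x=\|x_0\|^2$ for every gain. For a time-invariant plant with $\rho(A)\ge1$, take $x_0$ to be a dominant eigenvector. It follows that the program is infeasible whenever $\theta\ge1/(T+1)$, even without constraints.

A different multiplier removes this obstruction.

**Corollary 2:** Let $T<\infty$, let $\mathcal K$ meet $\mathcal C$, and let $0<\lambda<1-W(\mathcal C)$. Perturb the trajectory density by

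$$R_{\mathbf K}(\mathbf x)=\exp\Big(\tfrac12\big\|\big((1-\lambda)I-F(\mathbf K)\big)\mathbf x\big\|^2\Big).$$

At level $\theta=\lambda^2$, the perturbed LEQG cost is convex in $\mathbf K$, is finite somewhere on $\mathcal K$, and bounds $J_\theta(\mathbf K)$ from above.

*Proof:* The perturbed inverse covariance is

$$\mathcal L_\lambda=\lambda\big((2-\lambda)I-F-F^\top\big)\preceq(I-F)^\top(I-F),$$

which is affine in $\mathbf K$. The cost is $-\frac12\log\det(I-\theta\mathcal L_\lambda^{-1})$ when $\mathcal L_\lambda\succ\theta I$, and is taken to be $+\infty$ otherwise. It is convex by [DTTF13, Theorem 2]. It decreases in each eigenvalue of the inverse covariance, so it dominates $J_\theta$.

Since $F$ is unitarily similar to $zF$ for $|z|=1$, we have $w(F)=\frac12\lambda_{\max}(F+F^\top)$. The condition $\mathcal L_\lambda\succ\lambda^2I$ therefore reads $w(F)<1-\lambda$, which the promised gain satisfies. ■

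This program delivers a finite true cost at every positive level $\theta<(1-W)_+^2$. By Theorem 1, (3) and (5), no method covered by (b) or (c) can guarantee this on long horizons at any level $\theta>(1-W)_+^2$.

### D. General Costs and Model Errors

Suppose an admissible gain has finite LEQG cost for a trajectory weight $\mathbf Q\succeq s^2I$ in noise units. Then $(I-F)^\top(I-F)\succ\mathbf Q$, so $\mathcal K$ meets $\mathcal C_1(s)$ and the guarantees above apply.

Likewise, suppose one admissible gain meets $\mathcal C$ for each of finitely many plant models. Minimizing the largest of their numerical radii gives the conclusions of Theorem 1(a) for all the models at once.

## V. ALGORITHMS AND COMPUTATION

For finite $T$, problem (2) minimizes $\tau$ over $\mathbf K\in\mathcal K$ subject to

$$F(\mathbf K)+F(\mathbf K)^\top\preceq2\tau I.$$

This inequality has the same block-tridiagonal pattern that is exploited in [DTTF13]. For $T=\infty$, one can evaluate $w(F)=\frac12\max_{|z|=1}\lambda_{\max}(zF+\bar zF^\top)$ to any fixed relative accuracy on a fixed grid.

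Under the promise, the entries of $F$ may be restricted to modulus at most $\lceil2W\rceil$ without changing the optimal value. For rational polyhedral constraints, (2) is then the minimization of a norm over a rational polytope. The ellipsoid method finds an admissible gain of value at most $W+\varepsilon$ in polynomial time for each fixed $\varepsilon>0$ [GLS88].

## VI. NUMERICAL EXAMPLE

The obstruction at $1+\sqrt2$ is already visible with one gain parameter. Let $B=I$ and

$$A+K=h\begin{bmatrix}1&0\\0&-1\end{bmatrix}+kh\begin{bmatrix}0&-1\\1&0\end{bmatrix}.$$

Then $(A+K)^2=h^2(1-k^2)I$. The gains $k=\pm1$ are deadbeat, with $\mathcal H_\infty$ norm $h+\sqrt{1+h^2}$. For $h=1.01$ this is about $2.431$, and the gain $k=0$ is unstable. Every convex objective is minimized at this unstable gain on at least one of the intervals $[0,1]$ and $[-1,0]$, although each contains a deadbeat controller.

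## VII. CONCLUSIONS AND FUTURE WORK

### A. Conclusions

Objectives that are convex in the gains can guarantee stability and robustness, up to limits that we have computed exactly. Unless P = NP, the same worst-case limits bind every polynomial-time method for general subspace constraints. For the horizon-independent guarantees studied here, insisting on convexity therefore costs nothing beyond insisting on efficiency.

### B. Future Work

- Our hard instances tie entries of the gain together by linear equations. We do not know whether the thresholds rise when only sparsity patterns are allowed.
- We have treated static feedback with nondegenerate noise. Dynamic controllers and singular noise may lead to different limits.
- For LEQG, we have determined the risk levels at which a finite cost can be guaranteed. The best guarantee on the value of that cost remains open.

## VIII. APPENDIX

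The closest earlier inequalities concern the operator radii $w_\varrho$, for which $w_1=\|\cdot\|$ and $w_2=w$. The condition $\mu(F)\ge s$ is equivalent to $w_{1+1/s}(F)\le1-s$. The upper bound in (i) below is therefore a case of the monotonicity of $\varrho w_\varrho$ for $\varrho\ge1$ [AN73], and we include a short proof.

For contractions, the log-convexity of $w_\varrho$ [AN73] gives $1-w(F)\ge1-(1-s)^s=s^2+O(s^3)$. Part (ii) doubles the leading constant and is exact at every $s$. Related results are the sharp bound for nilpotent contractions in [HH92] and a quadratic comparison of spectral gaps for Markov chains in [Cha23].

**Theorem 2:** Let $0<s<1$ and $v>2$.

(i) $W(\mathcal C_1(s))=\frac12(1/s-s)$.

(ii) If $s\ge(\sqrt5-1)/2$, then $W(\mathcal C_2(s))=\frac12(1/s-s)$. Otherwise $W(\mathcal C_2(s))=1-\varphi(s)$, with $\varphi$ as in (6), and $2s^2-3s^3\le\varphi(s)<2s^2$.

(iii) $W(\mathcal C_3(v))=\frac12\sqrt v$.

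In each case the supremum is approached by $e^\top Fe$, with $F$ of size $2\times2$ and $e$ a real unit vector.

*Proof:* The strict bounded real lemma [GA94] states that $\mu(F)>s$ if and only if some $P\succ0$ satisfies

$$\begin{bmatrix}F^\top PF-P+s^2I&F^\top P\\PF&P-I\end{bmatrix}\prec0.$$

By a Schur complement, this means $P\prec I$ and $F^\top(P^{-1}-I)^{-1}F\prec P-s^2I$. Put $P=sY$. Then $\mu(F)>s$ if and only if some $Y\succ0$ satisfies

$$U:=Y-sI\succ0,\qquad V:=Y^{-1}-sI\succ0,\qquad\|V^{-1/2}FU^{-1/2}\|<1.\tag{7}$$

In that case the spectrum of $Y$ lies in $(s,1/s)$, and for all vectors $p,q$ and all $\tau>0$,

$$2|q^*Fp|\le\tau\|p\|_U^2+\tau^{-1}\|q\|_V^2.\tag{8}$$

**Part (i).** For a unit vector $e$, (8) gives

$$2|e^*Fe|\le e^*(Y+Y^{-1})e-2s\le1/s-s.$$

Conversely, let $F=h\begin{bmatrix}1&-1\\1&-1\end{bmatrix}$ with $h>0$. The matrix $I-zF$ has determinant $1$ and squared Frobenius norm $2+4h^2|z|^2$. Its smaller singular value $\sigma$ therefore satisfies $1/\sigma-\sigma=2h|z|$. So $\mu(F)>s$ whenever $2h<1/s-s$, and $F_{11}=h$. This proves (i).

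**Part (ii).** If $s\ge(\sqrt5-1)/2$, the matrices just constructed have $\|F\|=2h<1/s-s\le1$, and the claim follows from (i). Assume from now on that $1/s-s>1$.

For $0<\kappa\le s$ and $1\le y\le1/s$, set $a=y-s$ and $b=1/y-s$, and define

$$f_\kappa(\xi)=\frac{\xi(1+\kappa\xi)}{\xi+\kappa},\qquad G(\kappa,y)=\frac{f_\kappa(a)+f_\kappa(b)}2,\qquad\bar G(\kappa)=\max_yG(\kappa,y).$$

*Step 1: an upper bound in every dimension.* Let $F\in\mathcal C_2(s)$ and $\|e\|=1$. For any $p,q$,

$$2e^*Fe=2q^*Fp+(e+q)^*F(e-p)+(e-q)^*F(e+p).$$

Choose $\tau>0$ with $\tau+1/\tau=2/\kappa$. Bound the first term using $\|F\|<1$. Bound the other two using (8), with parameters $\tau$ and $1/\tau$. This gives

$$2|e^*Fe|\le\mathcal E_U(p)+\mathcal E_V(q),\qquad\mathcal E_U(p)=\|p\|^2+\frac\tau2\|e-p\|_U^2+\frac1{2\tau}\|e+p\|_U^2.$$

Minimize over $p$ in an eigenbasis of $U$. A coordinate $e_j$ with eigenvalue $\xi$ contributes $|e_j|^2$ times

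$$\frac\xi\kappa-\frac{\xi^2(\kappa^{-2}-1)}{1+\xi/\kappa}=f_\kappa(\xi).$$

The same calculation applies to $q$ and $V$, so $2|e^*Fe|\le e^*(f_\kappa(U)+f_\kappa(V))e$. Both $U$ and $V$ are functions of $Y$, and replacing $y$ by $1/y$ exchanges $a$ and $b$. Hence

$$W(\mathcal C_2(s))\le\bar G(\kappa)\qquad(0<\kappa\le s).\tag{9}$$

*Step 2: maximizing over $y$.* For $\kappa<s$, put $\ell=s-\kappa$ and

$$d=(a+\kappa)(b+\kappa)=1+\ell^2-\ell(y+1/y)>0.$$

The identity $f_\kappa(\xi)=\kappa\xi+1-\kappa^2-\kappa(1-\kappa^2)/(\xi+\kappa)$ gives

$$G=1-2\kappa^2+\frac\kappa{2\ell}\left(2-\ell^2-\kappa^2-d-\frac{(1-\ell^2)(1-\kappa^2)}d\right).$$

This is strictly concave in $d$, and its maximum over all $d>0$ is $1-\psi(\kappa)$. Since $d$ is strictly decreasing in $y$, the maximizing $y$ is unique. Moreover,

$$\bar G(\kappa)\le1-\psi(\kappa),\quad\text{with equality if the maximizer has }1<y<1/s.\tag{10}$$

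For $\kappa=s$, the same identity gives $G=1-2s^2+\frac12s^3(y+1/y)$. The unique maximizer is then $y=1/s$, and $\bar G(s)=1-\frac32s^2+\frac12s^4<1$.

*Step 3: minimizing over $\kappa$.* Because the maximizer is unique, Danskin's theorem shows that $\bar G$ is differentiable on $(0,s]$, with a one-sided derivative at $s$. Evaluating $a$ and $b$ at the maximizer,

$$2\bar G'(\kappa)=\frac\alpha{(a+\kappa)^2}-\frac\beta{(b+\kappa)^2},\qquad\alpha=a(a^2-1),\quad\beta=b(1-b^2).$$

This derivative is positive whenever the maximizer is $y=1/s$, since then $b=0$ and $a>1$. In particular $\bar G'(s)>0$. Also, $\bar G(\kappa)\ge f_\kappa(1-s)\to1>\bar G(s)$ as $\kappa\to0$. So $\bar G$ attains its minimum at some $\kappa_0\in(0,s)$, where $\bar G'(\kappa_0)=0$.

Fix $\kappa_0$ and its maximizer $y$. We must have $y<1/s$, so $0<b<1$ and $\beta>0$. Stationarity then forces $\alpha>0$, that is, $a>1$. Hence $y>1$, and (10) holds with equality at $\kappa_0$. Stationarity also gives

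$$\frac{\sqrt\alpha}{a+\kappa_0}=\frac{\sqrt\beta}{b+\kappa_0}=\frac{\sqrt\alpha-\sqrt\beta}{a-b}.$$

Now use $f_\kappa(\xi)=\xi^2-\xi(\xi^2-1)/(\xi+\kappa)$ and $\alpha+\beta=(a-b)(a^2+ab+b^2-1)$ to obtain

$$2\bar G(\kappa_0)=a^2+b^2-\frac{(\sqrt\alpha-\sqrt\beta)^2}{a-b}=1-ab+\frac{2\sqrt{\alpha\beta}}{a-b}.\tag{11}$$

*Step 4: an extremal matrix.* We have $ab<(a+s)(b+s)=1$ and $(a-b)^2=(1-ab)^2+(a^2-1)(1-b^2)$. We can therefore define an angle $\vartheta$ by

$$\sin\vartheta=\frac{1-ab}{a-b},\qquad\cos\vartheta=\frac{\sqrt{(a^2-1)(1-b^2)}}{a-b}.$$

Set

$$F=\begin{bmatrix}\sqrt{ab}\cos\vartheta&-b\sin\vartheta\\a\sin\vartheta&\sqrt{ab}\cos\vartheta\end{bmatrix}.$$

Its determinant is $ab$ and its squared Frobenius norm is $1+a^2b^2$, so its singular values are $1$ and $ab$. For $Y=\operatorname{diag}(y,1/y)$, the matrix $V^{-1/2}FU^{-1/2}$ is a rotation. By (7), $tF\in\mathcal C_2(s)$ for all $0<t<1$.

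For $e=(1,1)/\sqrt2$, the number $2e^\top Fe$ equals the right side of (11). Letting $t\uparrow1$ gives $W(\mathcal C_2(s))\ge1-\psi(\kappa_0)$. Together with (9) and (10), this shows that $\kappa_0$ maximizes $\psi$ and that $W(\mathcal C_2(s))=1-\varphi(s)$.

The bound $\varphi(s)<2s^2$ is immediate from (6). For the lower bound, take $\kappa=s-s^2/2$. Both square roots in (6) lie in $[1-s^2,1]$, so

$$\varphi(s)\ge2(s-s^2/2)^2-s^3\ge2s^2-3s^3.$$

**Part (iii).** Let $F\in\mathcal C_3(v)$ and $X=X(F)$. Then $FXF^\top=X-I$ and $I\preceq X\prec vI$, so $X^{-1}\preceq((1+v)I-X)/v$. For a unit vector $e$, put $\xi=e^*Xe$. The Cauchy–Schwarz inequality gives

$$|e^*Fe|^2\le(e^*FXF^\top e)(e^*X^{-1}e)\le\frac{(\xi-1)(1+v-\xi)}v\le\frac v4.$$

Conversely, let $2<v'<v$ and $X=\operatorname{diag}(1,v')$. Choose a real unit vector $e$ with second coordinate $\sqrt{v'/(2v'-2)}$, so that $e^\top X^{-1}e=\frac12$. Let $F$ have first row zero and second row $\sqrt{2(v'-1)}\,e^\top X^{-1}$. Then $X=I+FXF^\top$, so $F$ is stable and $X(F)=X\prec vI$. Finally, $e^\top Fe=\frac12\sqrt{v'}$, which tends to $\frac12\sqrt v$ as $v'\uparrow v$. ■
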